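# Halving the KL Exponent in Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra proved that PAC learning under a Kullback–Leibler ball of radius $\rho$ takes $\Theta_\rho(\epsilon^{-1}e^{\rho/\epsilon}(d+L))$ samples when the output is a deterministic classifier. Here $d$ is the VC dimension and $L=\log(1/\delta)$. We extend this theorem to classifiers that may flip a coin when they predict, keeping the same loss, ambiguity set and benchmark. The exponent itself then changes. For every nontrivial class of finite star number $s$ and all small $\epsilon$, the realizable and agnostic sample complexities are both

$$\Theta_\rho\left(\frac{e^{\rho/(2\epsilon)}}{\epsilon}\Big(\lambda+\sqrt{sL}+L\Big)\right),$$

where $\lambda$ is the supremum of the spectral radii of the one-inclusion graphs. If the star number is infinite, both are $\Theta_\rho(\epsilon^{-1}e^{\rho/\epsilon}(r+L))$, for a parameter $r\le d$ that we call the star rank.

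We also determine the rate for every intermediate amount of randomization, with the deterministic theorem as an endpoint. A boundary layer, in which the star number is exponential in $1/\epsilon$, connects the two exponents.

## 1 Introduction

A distributionally robust learner must perform well on every distribution in a divergence ball around the one it samples. For a deterministic classifier, the robust zero-one risk is a monotone function of the ordinary error (Hu et al., 2018). Aigner-Horev et al. (2026) used this fact to obtain polynomial PAC rates for Cressie–Read balls. Dewasurendra (2026) settled the KL case, where the rate is $\epsilon^{-1}e^{\rho/\epsilon}(d+L)$ for every nontrivial class. That lower bound covers every learner with deterministic predictions, including the optimal agnostic learner of Mathiasen et al. (2026).

In realizable learning, deterministic prediction is usually a harmless restriction. Rounding a randomized classifier at most doubles its risk, which changes a polynomial sample complexity by a constant factor. Under KL, however, a factor of two in accuracy squares the exponential term. We determine exactly when this loss occurs.

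**Contributions.** We allow a prediction to depart from its likelier label with probability at most $\alpha\in[0,1/2]$. Table 1 gives the sample complexity for every $\alpha$ and every nontrivial VC class.

*Table 1: Realizable and agnostic sample complexity for small $\epsilon$, up to factors depending only on $\rho$.*

| Predictions | Class | Sample complexity |
|---|---|---|
| $\alpha=0$ (Dewasurendra, 2026) | any | $\epsilon^{-1}e^{\rho/\epsilon}(d+L)$ |
| $0<\alpha<1/2$ | $s<\infty$ | $\epsilon^{-1}e^{(1-\alpha)\rho/\epsilon}(d+L)$ |
| $\alpha=1/2$ (unrestricted) | $s<\infty$ | $\epsilon^{-1}e^{\rho/(2\epsilon)}(\lambda+\sqrt{sL}+L)$ |
| $\alpha>0$ | $s=\infty$ | $\epsilon^{-1}e^{\rho/\epsilon}(r+L)$ |

First, we prove the realizable rates. Robust risk is no longer a function of ordinary error, so the earlier reduction to classical PAC learning does not apply. We instead split one unit of loss between the two ends of each one-inclusion edge. A Perron vector gives the right split when $s<\infty$ and $\alpha=1/2$. When $s=\infty$, an extremal hypergraph argument shows that only $r$ edges per vertex need carry the full loss.

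Second, we prove the same rates in the agnostic model, uniformly in the confidence level.

Third, we find the worst-case realizable rate uniformly in $d$, $s$, $\delta$ and small $\epsilon$. This locates the transition between the two exponents.

Several ingredients are borrowed. The benefit of randomization for robust objectives appears in Delage et al. (2019) and, for CVaR classification, in Zhai et al. (2021). Withholding a confident prediction where plausible hypotheses disagree is the principle of reliable and selective classification (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010). The star number and its relation to teaching sets are due to Hanneke and Yang (2015). We also use the one-inclusion graphs of Haussler et al. (1994) and the martingale argument of Aden-Ali et al. (2023).

## 2 Problem Setup

Fix $\rho>0$ and a class $\mathcal H$ of classifiers $h:\mathcal X\to\{-1,1\}$, with $|\mathcal H|\ge3$ and VC dimension $d<\infty$. We make the customary assumption that the data-dependent maps and events below are measurable.

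An *$\alpha$-classifier* is a map $g:\mathcal X\to[0,\alpha]\cup[1-\alpha,1]$, where $g(x)$ is the probability of predicting $1$. Its probability of error on an example is $\ell_g(x,1)=1-g(x)$ or $\ell_g(x,-1)=g(x)$. Given a distribution $P$, put

$$R(\ell)=\sup_{Q:\,D_{\mathrm{KL}}(Q\|P)\le\rho}\mathbb E_Q\,\ell,\qquad R(g)=R(\ell_g).$$

Let $M^{\rm agn}_\alpha(\epsilon,\delta,\mathcal H)$ be the least sample size at which some learner, for every $P$ and with probability at least $1-\delta$, returns an $\alpha$-classifier with

$$R(g)\le\inf_{h\in\mathcal H}R(h)+\epsilon.$$

The quantity $M^{\rm real}_\alpha$ imposes this requirement only when some $h\in\mathcal H$ has ordinary error $p_h=0$.

**Three parameters.** A *$(j,m)$-star product* in $\mathcal H$ consists of $j$ disjoint blocks of $m$ points and a labeling $c$ of their union. It is required that $\mathcal H$ realize every labeling obtained from $c$ by flipping at most one point in each block.

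- The *star number* $s$ is the supremum of the $m$ for which a $(1,m)$-star product exists.
- The *star rank* $r$ is the largest $j$ for which $(j,m)$-star products exist for every $m$. These configurations resemble the patterns that define dp-rank in model theory.
- For finite $X\subseteq\mathcal X$, the *one-inclusion graph* $G(X)$ has vertex set $\mathcal H|_X$. Two labelings are adjacent if they differ at exactly one point, called the *direction* of the edge. The supremum of the adjacency spectral radii of these graphs is $\lambda$.

We have $r\le d\le s$, and $r\ge1$ exactly when $s=\infty$. The directions at a vertex form a star, so all degrees are at most $s$. Hence $\max\{d,\sqrt s\}\le\lambda\le s$. Three distinct hypotheses give three patterns on some pair of points, so $s\ge2$.

Throughout,

$$L=\log\frac1\delta,\qquad \Lambda=\frac\rho\epsilon,\qquad K=e^{\Lambda/2},\qquad \beta=\Lambda+1,\qquad \varphi(t)=e^{\beta t}-1.$$

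We quote Theorems 3 and 5 of Dewasurendra (2026). There are $\epsilon_\rho>0$ and a universal $\delta_0>0$ such that, for $\epsilon\le\epsilon_\rho$ and $\delta\le\delta_0$,

$$M_0^{\rm real},\ M_0^{\rm agn}=\Theta_\rho\big(K^2(d+L)/\epsilon\big).\tag{1}$$

We always assume $\epsilon\le1/8$ and $\delta\le\delta_0\le1/8$.

## 3 Exponential Moments and Rounding

For randomized predictions, an exponential moment of the loss takes over the role of ordinary error.

**Lemma 1 (Exponential moments).** *Let $\ell$ take values in $[0,1]$.*

1. *If $\tau>0$ and $\mathbb E_P(e^{\tau\ell}-1)\le\epsilon$, then $R(\ell)\le(\rho+\epsilon)/\tau$. In particular, $\mathbb E_P\varphi(\ell)\le\epsilon$ implies $R(\ell)\le\epsilon$.*
2. *If $R(\ell)\le\epsilon$ and $P(\ell>\epsilon)>0$, then $\mathbb E_Pe^{(\Lambda+\nu)\ell}\le e^{\nu\epsilon}$ for some $\nu\ge0$.*
3. *If $R(\ell)\le\epsilon$, then $\mathbb E_P\chi(\ell)\le3\epsilon$, where $\chi(t)=(e^{\Lambda t}-1)\mathbf 1\{t\ge1/4\}$.*

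A confident mistake thus costs about $K^2$ per unit of mass, while a fair coin costs about $K$. The next lemma limits the possible gain.

**Lemma 2 (Rounding).** *For $\epsilon\le\epsilon_\rho/2$, we have $M^{\rm real}_\alpha\ge c_\rho\,e^{(1-\alpha)\Lambda}(d+L)/\epsilon$.*

To prove it, let $\bar g$ predict the likelier label of $g$. Then $\ell_g\ge(1-\alpha)\ell_{\bar g}$, so (1) applies at accuracy $\epsilon/(1-\alpha)$.

## 4 Sharp Realizable Complexity

Define

$$\Psi=\frac1\epsilon\cdot\begin{cases}
e^{\rho/\epsilon}(d+L),&\alpha=0,\\
e^{(1-\alpha)\rho/\epsilon}(d+L),&0<\alpha<1/2,\ s<\infty,\\
e^{\rho/(2\epsilon)}(\lambda+\sqrt{sL}+L),&\alpha=1/2,\ s<\infty,\\
e^{\rho/\epsilon}(r+L),&\alpha>0,\ s=\infty.
\end{cases}\tag{2}$$

**Theorem 3 (Realizable complexity).** *There is $\epsilon_0=\epsilon_0(\rho,\alpha,\mathcal H)>0$ such that*

$$M^{\rm real}_\alpha(\epsilon,\delta,\mathcal H)=\Theta_\rho(\Psi)$$

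*for all $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$. The implied constants do not depend on $\mathcal H$ or $\alpha$.*

Randomization therefore halves the exponent for every finite class, and for infinite classes such as thresholds. For the product of a $(d-1)$-dimensional cube with the singletons on $\mathbb N$, we have $r=1$, so randomization removes the factor $d$.

For halfspaces in $\mathbb R^p$ with $p\ge2$, any $\lfloor p/2\rfloor$ or fewer points of a finite subset of the moment curve can be separated from the rest. Hence $r=\Theta(d)$, and the full lower bound in (1) holds even against randomized predictions.

The upper bounds pass through the following notion. Let $f$ map samples to $\alpha$-classifiers, without regard to the order of the examples. Call $f$ a *$(k,U,T)$-rule up to size $N$* if, whenever $h\in\mathcal H$ makes at most $k$ errors on a sample $S=(z_1,\dots,z_t)$ with $t\le N$,

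$$\varphi\big(\ell_{f(S)}(x,h(x))\big)\le U\quad\text{for all }x,\tag{3}$$

$$\sum_{i=1}^t\min\big\{\varphi(\ell_{f(S^{-i})}(z_i)),\,U\big\}\le T.\tag{4}$$

Here $S^{-i}$ is $S$ without its $i$th example.

**Proposition 4 (From rules to learners).** *Let $n=\lceil16(T+UL)/\epsilon\rceil$. If a $(k,U,T)$-rule up to size $2n$ exists, then $M_\alpha^{\rm real}\le2n$.*

The spectral radius enters as follows. When a query leaves two labelings $u,v$ possible, their losses sum to one. Their exponential costs are therefore $Kw$ and $K/w$ for some $w>0$. Taking $w$ to be a ratio of Perron coordinates makes the total cost at every vertex at most $K\lambda$. Clipping $w$ to $[1/W,W]$ adds $Ks/W$ to this total, and the confidence term costs $KWL$. Balancing these two terms gives $\sqrt{sL}$.

For the lower bound, the median predictions of any successful learner define such a split, and no split beats the spectral radius. Appendices B–E contain the proofs.

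## 5 Sharp Agnostic Complexity

**Theorem 5 (Agnostic complexity).** *After possibly decreasing $\epsilon_0(\rho,\alpha,\mathcal H)$,*

$$M^{\rm agn}_\alpha(\epsilon,\delta,\mathcal H)=\Theta_\rho(\Psi)$$

*for all $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$.*

The lower bound is inherited from Theorem 3. For the upper bound, the learner uses the classifier of Proposition 4 if some hypothesis makes at most $k$ sample errors. Otherwise it returns an empirical risk minimizer (ERM).

**Proposition 6 (Agnostic transfer).** *In Proposition 4, suppose also that, for some $\Gamma\ge1$,*

$$e^{\beta/2}\le U\le e^\beta,\qquad T\le\Gamma LU,\qquad L\le\Gamma(k+1),\qquad d\le\Gamma.\tag{5}$$

*Then $M_\alpha^{\rm agn}\le2n$ for all $\epsilon$ below a threshold depending only on $\rho$ and $\Gamma$.*

The proof distinguishes two regimes. If the best robust risk is small, the comparator's ordinary error is so small that it makes at most $k$ sample errors. Subadditivity of $R$ then gives the guarantee. If the best robust risk is larger, the tolerated ordinary error is exponentially larger, and either output is accurate enough.

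## 6 The Star-Number Boundary Layer

The threshold $\epsilon_0$ must depend on the class, because a large finite star behaves like an infinite one until $\epsilon$ is small. The next theorem quantifies this effect.

**Theorem 7 (Uniform worst-case rate).** *Let $d\ge1$ and $s\ge\max\{d,2\}$ be integers, and put*

$$F=\frac1\epsilon\min\Big\{e^{\rho/\epsilon}(d+L),\ e^{\rho/(2\epsilon)}\sqrt{(d+L)(s+L)}\Big\}.$$

*For $\epsilon$ below a threshold depending only on $\rho$, the supremum of $M^{\rm real}_{1/2}$ over classes of VC dimension at most $d$ and star number at most $s$ is $\Theta_\rho(F)$. The same holds for $M_{1/2}^{\rm agn}$, with a threshold depending on $\rho,d,\delta$ but not on $s$.*

For fixed $d,\delta$ and $s\asymp e^{\gamma\rho/\epsilon}$, the exponent is

$$\frac{1+\min\{\gamma,1\}}2\cdot\frac\rho\epsilon.$$

It reaches the deterministic value at $\gamma=1$.

## 7 Discussion and Limitations

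For classes of finite star number, half of the exponent in (1) is the price of committing to a label that the sample does not determine. For the other classes, undetermined points can carry too much mass for hedging to lower the exponent.

The gain requires that the shift reweight examples without observing the coin used at prediction time. The agnostic benchmark is the best member of $\mathcal H$, as in the earlier work, and we do not compete with mixtures of its members. Our learners are improper, and we make no claim about their running time. The agnostic rate when $s$ and $d+L$ both grow with $1/\epsilon$ remains open.

## A Exponential Moments

*Proof of Lemma 1.* We use the standard KL duality formula (Ahmadi-Javid, 2012):

$$R(\ell)=\inf_{\tau>0}\frac{\rho+\log\mathbb E_Pe^{\tau\ell}}{\tau}.$$

Part 1 follows from $\log(1+\epsilon)\le\epsilon$ and $\beta=(\rho+\epsilon)/\epsilon$.

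For part 2, the objective tends to infinity as $\tau\downarrow0$, and to $\operatorname{ess\,sup}\ell>\epsilon$ as $\tau\to\infty$. The infimum is thus attained at some $\tau$, where $1\le\mathbb E_Pe^{\tau\ell}\le e^{\tau\epsilon-\rho}$. Take $\nu=\tau-\Lambda$.

Part 3 is immediate if $\ell\le\epsilon$ almost surely. Otherwise use part 2 and the inequality $e^{(\Lambda+\nu)t}-1\ge e^{\nu/4}\chi(t)$:

$$\mathbb E_P\chi(\ell)\le e^{-\nu/4}(e^{\nu\epsilon}-1)\le\epsilon\,\nu e^{-\nu/8}\le3\epsilon.\qquad\square$$

## B From Rules to Learners

Draw $Z_1,\dots,Z_{2n}$ from an arbitrary $P$, and write $S_t=(Z_1,\dots,Z_t)$. Let $g(x)$ be the lower median of the values $f(S_{t-1})(x)$ over $n<t\le2n$. The median is one of these values, so $g$ is an $\alpha$-classifier. For the same reason, $g$ satisfies (3) for every $h$ with at most $k$ errors on $S_{2n}$. Let $\mathcal C$ be the event that such an $h$ exists.

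The next lemma adapts the argument of Aden-Ali et al. (2023). We include the proof because we need it without realizability.

**Lemma 8 (Truncated moment).** *With $n$ as in Proposition 4, the probability that $\mathcal C$ occurs and*

$$\mathbb E_P\min\{\varphi(\ell_g),U\}\le\epsilon\tag{6}$$

*fails is at most $\delta/2$.*

*Proof.* For $n<t\le2n$, put

$$V_t=U^{-1}\min\{\varphi(\ell_{f(S_{t-1})}(Z_t)),U\}\in[0,1],\qquad \mu_t=\mathbb E[V_t\mid S_{t-1}].$$

Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ examples. The event $\mathcal C$ and the variables $V_{t'}$ with $t'>t$ are $\mathcal G_t$-measurable. On $\mathcal C$, exchangeability and (4) give $\mathbb E[V_t\mid\mathcal G_t]\le T/(Un)$. Use $e^v\le1+(e-1)v$ and condition successively on $\mathcal G_{n+1},\dots,\mathcal G_{2n}$. This gives

$$\mathbb E\big[\mathbf 1_{\mathcal C}\,e^{\sum_tV_t}\big]\le e^{(e-1)T/U}.$$

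Put $c=1-1/e$. Since $e^{-v}\le1-cv$ on $[0,1]$, conditioning on the prefixes gives $\mathbb E\,e^{\sum_t(c\mu_t-V_t)}\le1$. By Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1_{\mathcal C}\,e^{(c/2)\sum_t\mu_t}\big]\le e^{(e-1)T/(2U)}.$$

By Markov's inequality, outside an event of probability $\delta/2$, the event $\mathcal C$ implies

$$\sum_t\mu_t\le3T/U+4\log(2/\delta).$$

On every example, at least half of the $n$ classifiers have loss at least that of their median. The left side of (6) is therefore at most

$$\frac{2U}n\sum_t\mu_t\le\frac{6T+16UL}{n}\le\epsilon.\qquad\square$$

*Proof of Proposition 4.* Under realizability, $\mathcal C$ holds almost surely, and (3) makes the truncation in (6) inactive. Apply Lemma 1(1). $\square$

## C Orientations and Star Rank

Every one-inclusion graph has an orientation with out-degrees at most $d$ (Haussler et al., 1994). We refine this orientation as follows.

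**Lemma 9 (Heavy and light arcs).** *Suppose $s=\infty$. There are $\theta\in(0,1)$ and $N_0$, depending on $\mathcal H$, with the following property. Let $N\ge N_0$ and $|X|\le N$. The arcs of any orientation of $G(X)$ can be divided into heavy and light arcs so that each vertex has at most $r$ outgoing heavy arcs and at most $N^{1-\theta}$ incoming light arcs.*

*Proof.* Put $j=r+1\ge2$. Choose $m\ge2$ such that $\mathcal H$ has no $(j,m-1)$-star product. By Erdős (1964, Theorem 1), for large $N$, every $j$-uniform hypergraph with at most $N$ vertices and at least $N^{j-m^{1-j}}$ edges contains a complete $j$-partite hypergraph with parts of size $m$. Set $\theta=m^{1-j}/(2j)$ and $b=N^{1-\theta}$.

Apply the following two operations for as long as possible.

- If a vertex has between $1$ and $r$ unclassified outgoing arcs, declare them all heavy.
- If a vertex has between $1$ and $b$ unclassified incoming arcs, declare them all light.

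Each operation is applied at most once per vertex. It therefore suffices to show that every arc is eventually classified.

Suppose some arcs remain. Among these, every tail has at least $j$ outgoing arcs and every head has more than $b$ incoming arcs. Fix a tail $u_0$, and perform the following step for $i=1,\dots,j$.

From $u_{i-1}$, follow an outgoing arc with direction $x_i\notin\{y_1,\dots,y_{i-1}\}$, chosen by a fixed rule. Then go backward along any incoming arc with direction

$$y_i\notin\{x_1,\dots,x_i,y_1,\dots,y_{i-1}\},$$

reaching a tail $u_i$.

This produces at least $(b-2j)^j$ distinct tuples $(y_1,\dots,y_j)$. In each tuple, the $y_i$ are distinct and differ from all the associated $x_i$.

Color each point of $X$ red or blue by a fair coin. Keep a tuple if all its $y_i$ are red and all its $x_i$ are blue, which has probability at least $4^{-j}$. For some coloring, the kept tuples give at least $4^{-j}(b-2j)^j/j!$ distinct $j$-sets. This number exceeds $N^{j-m^{1-j}}$ for large $N$.

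Hence there are $j$ disjoint red blocks of size $m$ all of whose transversals are kept. For each transversal, the corresponding vertex $u_j$ differs from $u_0$ on the red points exactly at that transversal. Deleting one point from every block leaves a $(j,m-1)$-star product, a contradiction. $\square$

## D The Four Rules

A *split* assigns to each edge $e=uv$ of each graph $G(X)$ two numbers $t_{u,e},t_{v,e}\in[0,\alpha]\cup[1-\alpha,1]$ with sum one.

A split defines a rule. Given an $\mathcal H$-consistent sample and a query $x$, let $X$ consist of $x$ and the sample instances. If exactly one vertex of $G(X)$ fits the sample, predict its label with certainty. Otherwise exactly two vertices $u,v$ fit, and they share an edge $e$ with direction $x$. Predict so that the losses against $u(x)$ and $v(x)$ are $t_{u,e}$ and $t_{v,e}$. On inconsistent samples, predict $1$.

Suppose a sample is labeled by the vertex $u$. Its examples with nonzero leave-one-out loss correspond to distinct edges at $u$. We therefore obtain a $(0,U,T)$-rule whenever

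$$\varphi(t_{u,e})\le U,\qquad \sum_{e\ni u}\varphi(t_{u,e})\le T$$

for all $u$ and $e$. For a rule up to size $N$, the second condition is needed only when $|X|\le N$.

*Proof of the upper bounds in Theorems 3 and 5.* If $\alpha=0$, or if $s=\infty$ and $L>d$, the bounds follow from (1). In the remaining cases we construct a rule with $T+UL=O(\epsilon\Psi)$. Each rule satisfies (5), with $\Gamma=3s$ in the first three cases and $\Gamma=d+1$ in the fourth. Propositions 4 and 6 then apply.

*Case 1: $s<\infty$, $L\le s$ and $\alpha<1/2$.* Orient each graph with out-degrees at most $d$. Give loss $1-\alpha$ to tails and $\alpha$ to heads, and take $U=e^{(1-\alpha)\beta}$. The total cost at a vertex is at most $dU+se^{\alpha\beta}$. For small $\epsilon$, we may thus take $T=(d+1)U$.

*Case 2: $s<\infty$, $L\le s$ and $\alpha=1/2$.* On each connected component take a positive Perron vector $\psi$, so that $\sum_{v\sim u}\psi_v/\psi_u\le\lambda$. Put $W=\sqrt{s/L}\ge1$, and let $w_{uv}$ be $\psi_v/\psi_u$ clipped to $[1/W,W]$. Then $w_{uv}w_{vu}=1$. Once $s\le e^\beta$, the numbers

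$$t_{u,uv}=\frac12+\frac{\log w_{uv}}\beta$$

form a split. Since $w_{uv}\le\psi_v/\psi_u+1/W$, we may take

$$U=We^{\beta/2},\qquad T=(\lambda+s/W)e^{\beta/2}.$$

Then $T+UL=(\lambda+2\sqrt{sL})e^{\beta/2}$.

*Case 3: $s<\infty$ and $L>s$.* Put $k=\lfloor L/s\rfloor$. Given a sample, consider the hypotheses with at most $k$ errors on it. Where they all agree, predict their common label with certainty. Elsewhere, or if there are no such hypotheses, predict $1$ with probability $\alpha$. Then (3) holds with $U=e^{(1-\alpha)\beta}$.

To prove (4), fix $h$ with at most $k$ errors on $S$. Call an index *clean* if $h$ is correct there. Every set $J$ of clean indices has a subset $J'$ of size at most $s$ such that any hypothesis correct on $J'$ is correct on $J$. Indeed, take $J'$ minimal. For each $i\in J'$, some hypothesis then errs at $i$ and nowhere else in $J'$. So $J'$ is a star centered at $h$.

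Remove $k+1$ such subsets in succession from the clean indices. A hypothesis that errs at a remaining clean index $i$ errs in each removed subset. It therefore makes more than $k$ errors on $S^{-i}$. Since $h$ makes at most $k$ errors on $S^{-i}$, the leave-one-out loss at $i$ is zero. At most $(k+1)s+k\le3L$ indices contribute to (4), so $T=3LU$ suffices.

*Case 4: $s=\infty$, $L\le d$ and $\alpha>0$.* Put $U=e^\beta$ and $T=(r+1)e^\beta$. Let $n$ be as in Proposition 4, so that $n=O(de^\beta/\epsilon)$. Apply Lemma 9 with $N=2n$ to orientations of out-degree at most $d$.

Put $t=\min\{\alpha,\theta/2\}$. On heavy arcs give loss $1$ to the tail and $0$ to the head. On light arcs give loss $1-t$ to the tail and $t$ to the head. The total cost at a vertex is at most

$$re^\beta+de^{(1-t)\beta}+(2n)^{1-\theta}e^{t\beta}=(r+o(1))e^\beta.$$

This is at most $T$ for small $\epsilon$. $\square$

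## E Lower Bounds

Every $\alpha$-classifier is a $1/2$-classifier, so the two lemmas below apply to all $\alpha$. A learner can ignore examples, so it suffices to rule out a single sample size.

**Lemma 10 (Spectral bound).** *If $s<\infty$ and $\epsilon$ is small enough in terms of $\rho$ and $\mathcal H$, then $M^{\rm real}_{1/2}\ge K\lambda/(400\epsilon)$.*

*Proof.* Choose $X$ such that $G(X)$ has spectral radius at least $\lambda-1/20$, and fix $x_0\in X$. The edges with direction $x_0$ form a matching, so deleting them lowers the spectral radius by at most one. For one of the two labels of $x_0$, the vertices with that label therefore induce a graph $G'$ of spectral radius

$$\lambda'\ge\lambda-21/20\ge\lambda/4.$$

The last step uses $\lambda\ge\sqrt2$.

Suppose a learner succeeds with $n=\lceil K\lambda/(400\epsilon)\rceil$ examples. For small $\epsilon$, we have $n\ge|X|$. For each vertex $u$ of $G'$, let $P_u$ put mass $1/(2n)$ on each point of $X\setminus\{x_0\}$ and the remaining mass on $x_0$, with labels given by $u$.

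Consider an edge $e=uv$ of $G'$ with direction $x$. The sample misses $x$ with probability at least $1/2$. Conditional on this event, $g(x)$ has the same law under $P_u$ and $P_v$. Let $t_{u,e}$ and $t_{v,e}=1-t_{u,e}$ be the losses of a median of that law against $u(x)$ and $v(x)$.

Under $P_u$, with probability at least $1/4-\delta\ge1/8$, the learner both succeeds and has loss at least $t_{u,e}$ at $x$. Since $\chi$ is nondecreasing, Lemma 1(3) gives

$$\sum_{e\ni u}\frac{\chi(t_{u,e})}{16n}\le\mathbb E\Big[\mathbf 1\{R(g)\le\epsilon\}\,\mathbb E_{P_u}\chi(\ell_g)\Big]\le3\epsilon.$$

Also $e^{\Lambda t}\le\chi(t)+\sqrt K$. Hence $\sum_{e\ni u}e^{\Lambda t_{u,e}}\le48n\epsilon+s\sqrt K$ for every $u$.

Let $\psi$ be a unit leading eigenvector of $G'$. The arithmetic–geometric mean inequality gives

$$\frac{K\lambda}4\le\sum_{e=uv}2K\psi_u\psi_v\le\sum_{e=uv}\big(\psi_u^2e^{\Lambda t_{u,e}}+\psi_v^2e^{\Lambda t_{v,e}}\big)\le48n\epsilon+s\sqrt K.$$

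The right side is $(0.12+o(1))K\lambda$, a contradiction. $\square$

**Lemma 11 (Star-product bound).** *Suppose $\mathcal H$ has a $(j,m+2)$-star product. Let either $a=1$, or $j=1$ and $a=L$. If $a\le m\le2^{-16}K^2a$, then*

$$M^{\rm real}_{1/2}\ge\frac{jK\sqrt{ma}}{512\,\epsilon}.$$

*Proof.* Let $n$ be the ceiling of the displayed quantity, and suppose a learner succeeds with $n$ examples. The hypotheses imply $K\ge256$ and

$$256\,n\epsilon<jK\sqrt{ma},\qquad \frac{j(m+a)}{8n}\le\epsilon.\tag{7}$$

Keep $m+1$ points of each block and call them leaves. Use one further point as an anchor. Choose one target leaf $I_i$ in each block, uniformly and independently. Label the points by the central labeling $c$, flipped at the targets. Give each target mass $a/(8n)$, each other leaf mass $1/(8n)$, and the anchor the remaining mass.

Let $t(y)$ be the probability that the learner's output predicts $-c(y)$ at $y$. Call block $i$ *exposed* if at least $m/4$ of its other leaves satisfy $t(y)\ge t(I_i)$.

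We first bound the probability of exposure. The sample misses $I_i$ with probability $(1-a/(8n))^n\ge e^{-a/4}$. Given this event, each other leaf is seen with probability at most $1/4$. By Markov's inequality, with conditional probability at least $1/2$, the block has $N\ge m/2+1$ unseen leaves.

Both events are determined by the labeled sample. All choices of targets that fit this sample give it the same likelihood. Given the sample and the learner's seed, $I_i$ is therefore uniform on the $N$ unseen leaves. Order these leaves by $t$. With probability at least $1/2$, at least $\lfloor N/2\rfloor\ge m/4$ of them follow $I_i$. Thus each block is exposed with probability at least $e^{-a/4}/4$.

At least $j/16$ blocks are consequently exposed with probability greater than $\delta$. For $a=1$, this probability is at least $e^{-1/4}/4-1/16>1/8$. For $j=1$ and $a=L$, it is at least $\delta^{1/4}/4>\delta$. Hence there is an outcome on which $j/16$ or more blocks are exposed and $R(g)\le\epsilon$. Fix such an outcome.

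An exposed block contains a point with loss at least $1/2$, so Lemma 1(2) supplies some $\tau=\Lambda+\nu$. With $t=t(I_i)$, such a block contributes at least

$$\frac{(m/4)e^{\tau t}+ae^{\tau(1-t)}}{8n}\ge\frac{\sqrt{ma}\,Ke^{\nu/2}}{8n}$$

to $\mathbb E_Pe^{\tau\ell_g}$. By (7), the anchor contributes at least $1-\epsilon$. Therefore

$$\frac{jK\sqrt{ma}}{128n}\le e^{-\nu/2}(e^{\nu\epsilon}-1+\epsilon)\le\epsilon(\nu e^{-3\nu/8}+1)\le2\epsilon.$$

This contradicts (7). $\square$

*Proof of the lower bounds in Theorems 3 and 5.* Lemma 2 gives the first two lines of (2).

For the third line, Lemma 10 gives the term $\lambda$, and Lemma 2 gives the term $L$. If $s-2<L$, then $\sqrt{sL}=O(L)$. Otherwise, for small $\epsilon$, Lemma 11 with $(j,a,m)=(1,L,s-2)$ gives the term $\sqrt{sL}$.

For the fourth line, apply Lemma 11 twice, with

$$(j,a,m)=(r,1,\lfloor2^{-16}K^2\rfloor)\quad\text{and}\quad(1,L,\lfloor2^{-16}K^2L\rfloor).$$

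Finally, $M^{\rm agn}_\alpha\ge M^{\rm real}_\alpha$. $\square$

## F The Agnostic Transfer

We use three facts about deterministic classifiers.

First, $R(h)=Q_\rho(p_h)$ for a continuous nondecreasing function $Q_\rho$. Write $\mathrm{kl}$ for the binary relative entropy, and let $A(q)=\min\{p:\mathrm{kl}(q\|p)\le\rho\}$. Then $Q_\rho(A(q))=q$, and $A(Q_\rho(p))=p$ whenever $Q_\rho(p)<1$. Moreover,

$$e^{-1}qe^{-\rho/q}\le A(q)\le qe^{-\rho/q}.\tag{8}$$

See Dewasurendra (2026, Proposition 1 and Lemma 2).

Second, joint convexity of $\mathrm{kl}$ makes $A$ convex. Since $A(0)=0$, we have $A(q)\le(q/\sigma)A(\sigma)$ for $q\le\sigma$.

Third, let $p_*=\inf_{h\in\mathcal H}p_h$. With probability at least $1-\delta/2$, an ERM on $2n$ examples has ordinary error at most

$$p_*+C_0\big(\sqrt{p_*\xi}+\xi\big),\qquad \xi=\frac{d\log(4en/d)+\log(16/\delta)}{2n},\tag{9}$$

where $C_0$ is universal (Boucheron et al., 2005; Dewasurendra, 2026, Lemma 10).

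*Proof of Proposition 6.* On the event $\mathcal C$, output the median classifier $g$ of Appendix B. Otherwise output an ERM. Write $U=e^{\kappa\beta}$, where $\kappa\in[1/2,1]$. By (5),

$$Le^{\kappa\Lambda}/\epsilon\le n\le C_\Gamma Le^{\kappa\Lambda}/\epsilon.\tag{10}$$

Put $q=Q_\rho(p_*)=\inf_hR(h)$ and $q_0=\epsilon(1/\kappa-1/2)$. If $q>1-\epsilon$, every output succeeds. Two ranges remain.

*Range 1: $q\le q_0$.* By (8), $p_*<p_0:=e^{-4\kappa\Lambda/3}$. Fix $h\in\mathcal H$ with $p_h\le p_0$. By (5) and (10), the probability that $h$ makes more than $k$ sample errors is at most

$$\left(\frac{2enp_0}{k+1}\right)^{k+1}\le\left(\frac{C'_\Gamma e^{-\Lambda/6}}{\epsilon}\right)^{k+1}\le e^{-2\Gamma(k+1)}\le\frac\delta2$$

for small $\epsilon$. With probability at least $1-\delta$, the hypothesis $h$ thus makes at most $k$ errors, the output is $g$, and (6) holds.

On this event, let $\ell'=\ell_g\mathbf 1\{h(x)=y\}$. Properties (3) and (6) give $\mathbb E_P\varphi(\ell')\le\epsilon$, so $R(\ell')\le\epsilon$. Since $\ell_g\le\ell'+\ell_h$ and $R$ is subadditive, $R(g)\le\epsilon+R(h)$. The output does not depend on $h$. Letting $p_h\downarrow p_*$ proves the guarantee.

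*Range 2: $q_0<q\le1-\epsilon$.* For $t\in[0,1]$, we have $e^{\kappa\beta t}-1\le\min\{\varphi(t),U\}$. Whenever (6) holds, Lemma 1(1) therefore gives

$$R(g)\le\epsilon/\kappa\le q+\epsilon.$$

By Lemma 8, the learner outputs an unsuccessful $g$ with probability at most $\delta/2$.

For the ERM, put $\sigma=q+\epsilon$ and $\Delta=A(\sigma)-A(q)$. Convexity gives $\Delta\ge\epsilon A(\sigma)$. By (8),

$$\frac{\Delta^2}{A(\sigma)}\ge\epsilon^2A(q_0+\epsilon)\ge e^{-1}\epsilon^3e^{-4\kappa\Lambda/5}.$$

On the other hand, (10) gives $\xi\le C_{\rho,\Gamma}\,e^{-\kappa\Lambda}$. Hence $\xi=o(\Delta^2/A(\sigma))$ as $\epsilon\downarrow0$, uniformly in $q$, $\kappa$ and $\delta$.

Both $p_*$ and $\Delta$ are at most $A(\sigma)$. For small $\epsilon$, the bound (9) is therefore at most $p_*+\Delta=A(\sigma)$. So the ERM has robust risk at most $\sigma$, except with probability $\delta/2$. A union bound completes the proof. $\square$

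## G The Star-Number Boundary Layer

*Proof of Theorem 7.* Put $D=d+L$ and $B=e^{\beta/2}$.

For the upper bound, let

$$W=\min\big\{B,\sqrt{(s+L)/D}\big\}\ge1.$$

Orient each graph with out-degrees at most $d$. Give tails the loss $1/2+(\log W)/\beta$, and give heads the complementary loss. Take $U=BW$.

If $W=B$, incoming arcs cost nothing. Otherwise their total cost at a vertex is at most $sB/W=sU/W^2\le DU$. We may thus take $T=2DU$, which gives $T+UL\le3DBW=O(\epsilon F)$. Proposition 4 proves the realizable bound. Proposition 6 with $\Gamma=2D$ proves the agnostic bound.

For the lower bound, take $d$ blocks of $b=\lfloor s/d\rfloor$ points. Let $\mathcal H$ consist of the labelings with at most one positive point in each block. This class has VC dimension $d$, star number $db\le s$, and at least three members.

If $s\le8D$, then $F\le3KD/\epsilon$, and Lemma 2 suffices. Suppose $s>8D$, and take $\epsilon$ small enough that $K\ge2^9$. Then $b-2\ge s/(2d)$ and $db-2\ge s/2\ge L$.

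- If $d\ge L$, apply Lemma 11 with $j=d$, $a=1$ and $m=\min\{b-2,\lfloor2^{-16}K^2\rfloor\}$.
- If $d<L$, regard all $db$ points as a single star. Apply Lemma 11 with $j=1$, $a=L$ and $m=\min\{db-2,\lfloor2^{-16}K^2L\rfloor\}$.

In both cases the lower bound has order $\epsilon^{-1}\min\{K\sqrt{Ds},K^2D\}$, which is the order of $F$. $\square$
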